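# Optimal Statistical Classification via Robust Hypothesis Testing: The Exact Error Exponent of a Trained Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian classification among $M$ unknown sources on an alphabet of size $k$, with training sequences of length $N$ and a test sequence of length $n$. The error probability is conditioned on the training sequences. We show that one classifier can attain the optimal error exponent for all sources simultaneously, at the cost of a vanishing fraction of the test symbols, if and only if $\min(n,k)=o(N\ln N)$. In particular, such a classifier exists for every alphabet size when $N$ is proportional to $n$. It is a robust hypothesis test, and it comes with a data-driven error bound that is optimal in the same sense. We also determine the optimal exponent. For long test sequences it is the Chernoff distance after the probabilities are sorted within each set of symbols with equal training counts. It can exceed the exponents of the DGL, naive Bayes and $\ell_2$ classifiers by an unbounded factor.

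## I. Introduction

When a test sequence comes from one of $M$ known sources, the maximum a posteriori (MAP) rule is optimal, and its error exponent is the smallest Chernoff distance between two sources [1], [2]. In statistical classification each source is known only through a training sequence. This paper asks what replaces the Chernoff distance in that case, and whether one classifier attains it for all sources.

For a fixed alphabet, Gutman [3] and Zhou et al. [4] obtained first and second order results in a Neyman–Pearson setting. Feder and Merhav [5] studied the fraction of the optimal exponent that a single rule can guarantee. For growing alphabets, Kelly et al. [6] gave conditions for consistency. Huang and Meyn [7], Gerber and Polyanskiy [8] and Gerber et al. [9] determined the worst-case performance over separated sources up to constant factors. Acharya et al. compared classifiers with the best rule that knows the sources but ignores the names of the symbols. They matched it for test sequences with polynomially more samples [10], and for a single test symbol with vanishing regret [11]. These results do not give the exact exponent for given sources when the alphabet is comparable to the training length or larger.

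Our starting point is the work of Afşer [12], who uses the empirical distributions of the training sequences in the robust DGL test of Devroye, Györfi and Lugosi [13]. On a good event for the training sequences, this gives an exponential error bound for every $n$ that can be computed from the data. The bound is not tight, although the simulations in [12] approach the MAP rule as $N$ grows. We keep this conditional viewpoint, which describes a classifier that is trained once and then used, and find its limits.

The paper makes three contributions. First, we replace the total variation balls of the DGL test by other uncertainty sets, and show that the resulting test is optimal for all sources when $\min(n,k)=o(N\ln N)$ (Theorem 1). Second, we determine the optimal exponent (Theorem 2), with a single-letter formula when $n$, $N$ and $k$ are proportional. Third, we show that no classifier is optimal for all sources outside this range (Theorem 3).

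Several tools come from earlier work. The benchmark adapts that of [10], [11]. Proposition 2 is a several-source version of the Valiant–Valiant theorem on recovering unlabeled probabilities down to the scale $1/(N\ln N)$ [14]. The converse uses moment matching as in [15], and matrix scaling was used to approximate profile probabilities in [16].

Section II defines the problem and the benchmark. Section III presents the classifier, its exponent and the converse. Section IV concludes, and the Appendix contains the longer proofs.

## II. Preliminaries

### A. Statistical Distances

Logarithms are natural. We write $V$ for total variation, $D$ for Kullback–Leibler divergence and $h$ for binary entropy. The Chernoff distance is

$$C(P,Q)=\min_R\max\{D(R\|P),D(R\|Q)\}=-\inf_{0<s<1}\ln\sum_aP(a)^sQ(a)^{1-s}.\tag{1}$$

### B. Multiple Classification Problem

Let $P_1,\dots,P_M$ be arbitrary distributions on a finite alphabet $\mathcal X$ of size $k$. We observe independent training sequences $\mathbf t_i\sim P_i^N$, where $N\ge3$. The test sequence $\mathbf x$ has law $P_i^n$ for a uniformly chosen $i$. A classifier maps the training sequences to a test $\psi:\mathcal X^n\to\{1,\dots,M\}$. Its conditional error probability is

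$$e_n=\frac1M\sum_{i=1}^MP_i^n(\psi\ne i),\tag{2}$$

which is a function of the training sequences. The number $M\ge2$ is fixed, and $K\ge1$ denotes constants that depend only on $M$.

### C. The Benchmark

Let $y_i(a)$ be the number of occurrences of $a$ in $\mathbf t_i$, and let $T_i=y_i/N$. A *bin* is a maximal set of symbols with the same count vector $y(a)=(y_1(a),\dots,y_M(a))$. Let $G$ be the group of permutations of $\mathcal X$ that preserve every bin, and write $gP(a)=P(g^{-1}a)$. For $g\in G$, the training sequences are exactly as likely under $gP_1,\dots,gP_M$ as under the true sources.

A test is *invariant* if $\psi(gx_1,\dots,gx_n)=\psi(\mathbf x)$ for all $g\in G$. Let $e_n^*$ be the minimum of (2) over invariant tests, which may be designed with full knowledge of the sources.

An invariant test has the same error under $P_i^n$ as under $W_i=|G|^{-1}\sum_g(gP_i)^n$, and the MAP rule for $W_1,\dots,W_M$ is invariant. Hence $e_n^*$ is the Bayes error for these mixtures, and

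$$\frac\omega M\le e_n^*\le\frac{M-1}2\,\omega,\qquad \omega=\max_{i\ne j}\sum_{\mathbf x}\min\{W_i(\mathbf x),W_j(\mathbf x)\}.\tag{3}$$

A classifier that uses only counts and ignores the names of the symbols always has $e_n\ge e_n^*$. The following proposition, proved in the Appendix, shows that other classifiers gain nothing in the exponent.

**Proposition 1.** *For every classifier, every $n$ and all sources, there is a permutation $\sigma$ of $\mathcal X$ such that, under the sources $\sigma P_1,\dots,\sigma P_M$,*
$$\Pr[e_n\ge e_n^*/M^2]\ge1/4.$$

Now let $N\to\infty$, with $n$ and $k$ depending on $N$. We call a classifier *uniformly optimal* if there are $\varepsilon_N\to0$ and $m\ge(1-\varepsilon_N)n$ such that, for all sources, with probability at least $1-\varepsilon_N$,

$$e_n\le e^{\varepsilon_Nn}\,e_m^*+e^{-n/\varepsilon_N}.\tag{4}$$

Such a classifier matches every finite exponent of the benchmark, using a vanishing fraction of extra test symbols and no extra training.

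## III. Robust Test-Based Classification

### A. Implementation and Performance

Put $d=\lceil(\ln N)/6\rceil$ and $b=d/4$. A symbol is *light* if all its $M$ counts are at most $b$, and *heavy* otherwise.

Fix a source $i$. A *cell* is the set of symbols whose counts in the other $M-1$ training sequences take prescribed values, all at most $b$. The light bins are thus the nonempty sets $\{a\in Z:y_i(a)=y\}$, where $Z$ is a cell and $y\le b$.

For $0\le s<N$, let $U_{Z,s}$ be the probability that, in a random reordering of $\mathbf t_i$, the symbol in position $s+1$ lies in $Z$ and has not appeared before. Write $\mathrm{Bin}_y(p)=\binom Nyp^y(1-p)^{N-y}$. For a distribution $Q$, let

$$R_{Z,y}(u)=\sum_{a\in Z:\,Q(a)>u}Q(a)\big[\mathbf 1\{y_i(a)=y\}-\mathrm{Bin}_y(Q(a))\big].$$

The uncertainty set $\mathcal S_i$ consists of all $Q$ that satisfy, for all cells $Z$, all $s<N$ and all $y\le b$,

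$$\Big|\sum_{a\in Z}Q(a)(1-Q(a))^s-U_{Z,s}\Big|\le N^{-1/3},\tag{S1}$$

$$|R_{Z,y}(0)|+\int_{N^{-2}}^1|R_{Z,y}(u)|\,\frac{du}u\le N^{-1/4},\tag{S2}$$

$$\sum_{a\text{ heavy}}|Q(a)-T_i(a)|\le5\sqrt{M/b}.\tag{S3}$$

Thus $Q$ must predict the rate at which new symbols appear, spread its symbols over the bins in a typical way, and fit the heavy symbols.

The proposed classifier is the minimax test between these sets. It uses an invariant test that attains

$$\hat e_n=\min_{\psi\text{ invariant}}\ \frac1M\sum_{i=1}^M\ \sup_{Q\in\mathcal S_i}Q^n(\psi\ne i),\tag{5}$$

where an empty supremum is zero. Both the test and $\hat e_n$ are determined by the training data. On the event

$$\Phi=\{P_i\in\mathcal S_i\text{ for all }i\},$$

which does not depend on $n$, we have $e_n^*\le e_n\le\hat e_n$.

The sets $\mathcal S_i$ can be large in total variation. They are small once we allow relabeling within bins and ignore the shape of probabilities below a level $\tau$. With $B$ ranging over the bins, define

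$$\rho_\tau(P,Q)=\sum_B|P(B)-Q(B)|+\min_{g\in G}\sum_a\big|(P(a)-\tau)_+-(gQ(a)-\tau)_+\big|.\tag{6}$$

The next two propositions are proved in the Appendix.

**Proposition 2.** *We have $\Pr[\Phi^c]\le KN^{-1/5}$. Moreover, for $N^{-2}\le\tau\le N^{-1}$ and all $P,Q\in\mathcal S_i$,*
$$\rho_\tau(P,Q)\le K(\tau N\ln N)^{-1/2}.$$

A small estimation error can still destroy the exponent of a plug-in test. The following proposition gives a test for which this does not happen.

**Proposition 3.** *Fix any partition of $\mathcal X$ into bins, numbers $\tau,\eta\ge0$, and an integer $0\le r<n/2$. There is an invariant test $\psi$ with*

$$\frac1M\sum_i\ \sup_{Q:\,\rho_\tau(P_i,Q)\le\eta}Q^n(\psi\ne i)\le\binom n{2r}e^*_{n-2r}+\binom n{r+1}\big(\eta+2\tau\min(n,k)\big)^{r+1}.$$

To balance the two propositions, let

$$\Delta=\Big(\frac{\min(n,k)}{N\ln N}\Big)^{1/3}+\frac1{\sqrt{\ln N}},\qquad\tau=\frac1{\Delta^2N\ln N}.$$

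If $\Delta\le1$, then $N^{-2}\le\tau\le N^{-1}$ and $\tau\min(n,k)\le\Delta$. On $\Phi$, Proposition 2 places all of $\mathcal S_i$ within $\eta=K\Delta$ of $P_i$. Using the test of Proposition 3 in (5) gives the following theorem, whose last inequality is trivial for $\Delta>1$.

**Theorem 1.** *For all alphabets and all sources, with probability at least $1-KN^{-1/5}$, the proposed classifier satisfies, simultaneously for all $n\ge1$ and $0\le r<n/2$,*

$$e_n^*\le e_n\le\hat e_n\le\binom n{2r}e^*_{n-2r}+\binom n{r+1}(K\Delta)^{r+1}.\tag{7}$$

Suppose that $\Delta\to0$. Put $\zeta=(\ln\frac1{K\Delta})^{-1/2}$ and $r=\lfloor\zeta n\rfloor$. Once $\zeta\le1/4$, the last term of (7) is at most $(eK\Delta/\zeta)^{\zeta n}\le e^{-n/(2\zeta)}$. Therefore

$$e_n\le\hat e_n\le e^{nh(2\zeta)}e^*_{n-2r}+e^{-n/(2\zeta)}.\tag{8}$$

**Corollary 1.** *If $\min(n,k)=o(N\ln N)$, the proposed classifier is uniformly optimal, and its data-driven bound $\hat e_n$ also satisfies (4). This holds for every alphabet size when $N=\alpha n$ with $\alpha>0$ fixed.*

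### B. The Error Exponent

It remains to evaluate $e_n^*$. The *fingerprint* $\phi$ of a test sequence records, for each bin $B$ and each $c\ge0$, the number $\phi_{B,c}$ of symbols of $B$ that occur $c$ times in it. Fingerprints take the place of types. Define

$$I_n(\phi\|P)=\min_\nu\frac1n\sum_aD\big(\nu_a\,\|\,\mathrm{Poi}(nP(a))\big),$$

where the $\nu_a$ are distributions on $\{0,1,\dots\}$ with $\sum_{a\in B}\nu_a(c)=\phi_{B,c}$ for all $B$ and $c$. In analogy with (1), let

$$E_n=\min_{i\ne j}\ \min_\phi\ \max\{I_n(\phi\|P_i),I_n(\phi\|P_j)\},\tag{9}$$

where $\phi$ ranges over the fingerprints of sequences of length $n$.

**Theorem 2.** *For all sources and all training sequences, if there are $J$ bins, then*

$$M^{-1}e^{-nE_n-2\sqrt{nJ}}\le e_n^*\le M\,e^{-nE_n+4\sqrt{nJ}}.$$

The proof is in the Appendix. At most $MN/L$ symbols have a count above $L$, so $J\le(L+1)^M+MN/L$ for every $L>0$. This gives $J\le KN^{M/(M+1)}$. Hence, when $N=O(n)$, the exponent of the benchmark is $E_n+o(1)$ on every alphabet.

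The formula becomes single-letter when $n$, $N$ and $k$ are proportional. Suppose that the vectors $(kP_1(a),\dots,kP_M(a))$ lie in a fixed finite subset of $(0,\infty)^M$, and that their empirical law over $a\in\mathcal X$ converges to the law of a random vector $\Theta$. Let $N/k\to\beta$ and $n/k\to\gamma$, with both limits in $(0,\infty)$. Given $\Theta$, let $Y$ have independent components $Y_i\sim\mathrm{Poi}(\beta\Theta_i)$.

**Corollary 2.** *In this regime, $-\frac1n\ln e_n^*$, $-\frac1n\ln e_n$ and $-\frac1n\ln\hat e_n$ all converge in probability to*

$$E(\beta,\gamma)=\frac1\gamma\min_{i\ne j}\ \inf_{\nu_i,\nu_j}\ \max_{l\in\{i,j\}}\mathbb E\,D\big(\nu_l(\cdot\mid\Theta,Y)\,\|\,\mathrm{Poi}(\gamma\Theta_l)\big).\tag{10}$$

*The infimum is over pairs of conditional laws of a count $c$ that give $(Y,c)$ the same joint law, with $\mathbb Ec=\gamma$.*

For long test sequences there is a closed form. Order the symbols of each bin, and let $P^\downarrow$ be obtained by sorting the values of $P$ within each bin.

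**Proposition 4.** *For fixed sources and training sequences,*

$$\lim_{n\to\infty}-\frac1n\ln e_n^*=E_\infty:=\min_{i\ne j}C(P_i^\downarrow,P_j^\downarrow),\tag{11}$$

*and $e_n^*\le\binom{n+k}ke^{-nE_\infty}$ for every $n$.*

*Proof.* By (1) and the rearrangement inequality, $C(P_i^\downarrow,P_j^\downarrow)=\min_gC(P_i,gP_j)$. An invariant test has the same error under $gP_j$ as under $P_j$, so Chernoff's theorem bounds its exponent by $E_\infty$.

Conversely, let $R$ be the type of $\mathbf x$ and choose the index $j$ that minimizes $\min_gD(R\|gP_j)$. This test is invariant. By (1), an error under $P_i$ forces $D(R\|P_i)\ge E_\infty$. There are at most $\binom{n+k}k$ types, and each has probability at most $e^{-nD(R\|P_i)}$. ∎

We can now say when training is as good as knowing the sources. Since $gT_i=T_i$, we have $V(P_i,gP_i)\le2V(P_i,T_i)$, and the mean of the right side is at most $\sqrt{k/N}$. Proposition 3 with singleton bins and $\tau=0$ then gives a single test that works for all the $gP_i$. So if $k=o(N)$, the benchmark and the proposed classifier match the MAP rule in the sense of (4). The next example shows that this fails when $N/k$ has a finite limit.

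*Example.* Let $M=2$ and $0<\epsilon<1$. Let $(kP_1(a),kP_2(a))$ equal $(1+\epsilon,1-\epsilon)$ on half of the alphabet and $(1-\epsilon,1+\epsilon)$ on the other half. In a bin $B$, let $v_B$ be the fraction of symbols of the first kind minus the fraction of the second kind.

Sorting makes the two sources agree on all but $|B||v_B|$ symbols of $B$. Since $\sum_B|B|v_B=0$, the optimum in (1) is at $s=1/2$, and

$$E_\infty=-\ln\Big(1-\big(1-\sqrt{1-\epsilon^2}\big)\frac1k\sum_B|B||v_B|\Big).$$

As $k\to\infty$ with $N/k\to\beta>0$, the value of $v_B$ at a uniformly chosen symbol converges in law to $v=\tanh((Y_1-Y_2)\operatorname{artanh}\epsilon)$, by Bayes' rule.

The DGL classifier of [12], naive Bayes with any count-based smoothing, and the $\ell_2$ rule of [6] use only the bin of each test symbol. Their exponents are therefore at most the Chernoff distance between the bin distributions $|B|(1\pm\epsilon v_B)/k$. Letting $n\to\infty$ and then $k\to\infty$, and using (8), we obtain the following exponents.

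| Rule | Exponent | As $\epsilon\to0$ |
|---|---|---|
| MAP, sources known | $-\ln\sqrt{1-\epsilon^2}$ | $\epsilon^2/2$ |
| Proposed (optimal) | $-\ln\big(1-(1-\sqrt{1-\epsilon^2})\,\mathbb E\lvert v\rvert\big)$ | $\epsilon^3\,\mathbb E\lvert Y_1-Y_2\rvert/2$ |
| DGL, naive Bayes, $\ell_2$ | at most $-\ln\mathbb E\sqrt{1-\epsilon^2v^2}$ | at most $\beta\epsilon^4$ |

The gain, of order $1/\epsilon$, comes from using the repetitions within the test sequence.

### C. Large Alphabet Case

Corollary 1 leaves open the case in which both $k$ and $n$ are at least of order $N\ln N$. There every classifier loses essentially the whole exponent for some sources.

**Theorem 3.** *For every $\kappa>0$ there are $c_1,c_2>0$ such that the following holds for large $N$ and all $k\ge\kappa N\ln N$. For every classifier and every $n$, there are sources for which*

$$e_m^*\le e^{-c_1m}\quad\text{for all }m\ge\kappa N\ln N$$

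*almost surely, while*

$$\Pr\Big[e_n\ge\frac1{2M}e^{-c_2n/\ln N}\Big]\ge\frac13.$$

The proof is in the Appendix. If $\min(n,k)\ge2\kappa N\ln N$ along a subsequence, these two bounds contradict (4). Together with Corollary 1, this gives the exact range.

**Corollary 3.** *A uniformly optimal classifier exists if and only if $\min(n,k)=o(N\ln N)$.*

## IV. Concluding Remarks

With suitable uncertainty sets, classification via robust hypothesis testing is uniformly optimal whenever any classifier is. Its exponent is given by (9)–(11), and the training data alone certify it.

The results concern the error conditioned on typical training sequences. The average over training sequences can be dominated by atypical ones and is a different quantity. The slack $\zeta$ in (8) vanishes very slowly, so our bounds do not resolve exponents that tend to zero. We have also not given an efficient algorithm for (5). Faster rates, an efficient implementation and a growing number of sources remain open.

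## V. Appendix

We use McDiarmid's inequality [17]. If changing one of $m$ independent variables changes $f$ by at most $c$, then each one-sided deviation of size $t$ from $\mathbb Ef$ has probability at most $e^{-2t^2/(mc^2)}$.

### A. Proof of Proposition 1

Draw $\sigma$ uniformly. Given the training sequences and the coset $G\sigma$, the permutation is uniform on that coset, because all its elements give the same likelihood. The benchmark is constant on the coset.

It therefore suffices to fix the sources, the training sequences and a test $\psi$. Let $A$ be the set of $g\in G$ for which $\psi$ has error below $e_n^*/M^2$ under $gP_1,\dots,gP_M$. We show that $|A|\le\frac34|G|$.

Suppose not. Let $(i,j)$ attain $\omega$ in (3), and put $W_l^A=|G|^{-1}\sum_{g\in A}(gP_l)^n$. On each orbit of $G$ in $\mathcal X^n$, the mixture $W_l$ is constant, and all the $(gP_l)^n$ have the same total mass. Hence $u_l=W_l^A/W_l\in[0,1]$ has average $|A|/|G|$ on every orbit where $W_l>0$. It follows that

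$$\sum_{\mathbf x}\min\{W_i^A,W_j^A\}\ge\sum_{\mathbf x}\min\{W_i,W_j\}(u_i+u_j-1)\ge\omega/2.$$

So some $g\in A$ has error at least $\omega/(2M)\ge e_n^*/M^2$, a contradiction. ∎

### B. Proof of Proposition 2

We may assume that $N$ is large. Put $\ell=\lfloor(N-1)/d\rfloor$. Given at most $b$ successes in $N$ trials, the expected number of successes among the first $2\ell$ trials is at most $2\ell b/N\le1/2$. Hence

$$\sum_{y\le b}\mathrm{Bin}_y(p)\le2(1-p)^{2\ell}.\tag{12}$$

*Probability of $\Phi$.* Fix $i$, write $p_a=P_i(a)$, and condition on the other training sequences. This fixes the cells, of which there are at most $(b+1)^{M-1}$.

For (S1), the mean of $U_{Z,s}$ is $\sum_{a\in Z}p_a(1-p_a)^s$. Let $q(c)$ be the probability that a random $s$-subset of $N-1$ points misses $c$ given points. Then

$$U_{Z,s}=\frac1N\sum_{a\in Z:\,y_i(a)\ge1}y_i(a)\,q(y_i(a)-1).$$

The function $q$ is nonincreasing and convex with $q(0)=1$. So the increment $(c+1)q(c)-cq(c-1)=q(c)-c[q(c-1)-q(c)]$ lies in $[-1,1]$. One training symbol thus changes $U_{Z,s}$ by at most $2/N$, and each instance of (S1) fails with probability at most $2e^{-N^{1/3}/2}$.

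For (S2), write $\mathbf 1\{y_i(a)=y\}=\mathbf 1\{y_i(a)\le y\}-\mathbf 1\{y_i(a)\le y-1\}$. Nonincreasing functions of distinct multinomial counts have nonpositive covariance [18]. By (12), each of the two resulting sums has variance at most $\sum_a2p_a^2(1-p_a)^{2\ell}\le1/\ell$. Hence $\mathbb E|R_{Z,y}(u)|\le2/\sqrt\ell$. By Markov's inequality, each instance of (S2) fails with probability at most $2N^{1/4}(1+2\ln N)/\sqrt\ell$.

For (S3), let $H$ contain the symbols with $Np_a\ge b/4$ and those with a count above $b$ in another training sequence. Then $|H|\le(M+3)N/b$, and the left side of (S3) is at most

$$\sum_{a\in H}|p_a-T_i(a)|+\frac2N\sum_{a\notin H}\big(y_i(a)-b/2\big)_+.$$

The first sum has mean at most $\sqrt{|H|/N}$. For $a\notin H$ we have $(y_i(a)-b/2)_+\le(y_i(a)-Np_a)^2/b$, so the second term has mean at most $2/b$. The total mean is below $4\sqrt{M/b}$, and one training symbol changes the expression by at most $4/N$. So (S3) fails with probability at most $e^{-N/(8b)}$.

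A union bound gives $\Pr[\Phi^c]\le KN^{-1/5}$.

*Diameter of $\mathcal S_i$.* Call $\varphi:[0,1]\to[-1,1]$ *admissible* if it is Lipschitz, is constant on $[0,\tau]$, and satisfies $|\varphi'(p)|\le2/p$. Fix a cell $Z$ and admissible functions $\varphi_y$ for $y\le b$. Put

$$S(Q)=\sum_{a\in Z:\,y_i(a)\le b}Q(a)\varphi_{y_i(a)}(Q(a)),\qquad F(p)=\sum_{y\le b}\mathrm{Bin}_y(p)\varphi_y(p).$$

Since $\varphi(p)=\varphi(0)+\int_\tau^1\varphi'(u)\mathbf 1\{p>u\}du$, condition (S2) gives, for $Q\in\mathcal S_i$,

$$\Big|S(Q)-\sum_{a\in Z}Q(a)F(Q(a))\Big|\le2(b+1)N^{-1/4}.\tag{13}$$

We approximate $F$ by a polynomial in $x=(1-p)^\ell$. The binomial Fisher information is $N/(p(1-p))$. The Cauchy–Schwarz inequality, (12) and $N\le1/\tau$ therefore give

$$|F'(p)|\le\sqrt2\,x\Big(\sqrt{\frac N{p(1-p)}}+\frac2{\sqrt{p\tau}}\Big)\le\frac{3\sqrt2\,x}{\sqrt{\tau p(1-p)}}.$$

Write $x=\cos\theta$. Then $dp/d\theta=(1-p)\sin\theta/(\ell x)$ and $\sin^2\theta\le2\ell p$, so $|dF/d\theta|\le6/\sqrt{\ell\tau}$. Extend $F$ to an even function of $x\in[-1,1]$.

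By Jackson's theorem [19], a $2\pi$-periodic function with Lipschitz constant $\Lambda$ is within $\pi\Lambda/(2d+2)$ of a trigonometric polynomial of degree $d$. So the best approximation of $F$ by a polynomial of degree $d$ in $x$ has error at most

$$\frac{10}{d\sqrt{\ell\tau}}=O\big((\tau N\ln N)^{-1/2}\big).$$

This polynomial is bounded by 2 on $[-1,1]$, so its Chebyshev coefficients are at most 4 in absolute value. The coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. Hence the monomial coefficients of the approximation have absolute sum at most $6\cdot3^d=O(N^{1/5})$.

Using (13), and (S1) with $s=0,\ell,\dots,d\ell$, we obtain for $P,Q\in\mathcal S_i$

$$|S(P)-S(Q)|\le O\big((\tau N\ln N)^{-1/2}\big)\big(P(Z)+Q(Z)\big)+O(N^{-1/8}).$$

The sum of the right side over all cells is at most $K(\tau N\ln N)^{-1/2}$, whichever admissible function is assigned to each light bin.

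Choosing $\varphi=\operatorname{sgn}(P(B)-Q(B))$ on bin $B$ bounds the light part of the first sum in (6). For the second sum, let $m_P(u)=|\{a\in B:P(a)>u\}|$ and choose the admissible function

$$\varphi(p)=\frac1p\int_\tau^{\max(p,\tau)}\operatorname{sgn}\big(m_P(u)-m_Q(u)\big)\,du.$$

The bin then contributes $\int_\tau^1|m_P-m_Q|\,du$ to $S(P)-S(Q)$. This equals its contribution to the second sum in (6) when $g$ matches the values in sorted order.

On the heavy bins take $g$ to be the identity. By (S3), they contribute at most $20\sqrt{M/b}\le K(\tau N\ln N)^{-1/2}$ to (6). ∎

### C. Proof of Proposition 3

Let $m=n-2r$, and let $\psi^*$ be a deterministic invariant test that attains $e_m^*$. The test $\psi$ declares $i$ if there is a set of $n-r$ positions all of whose subsequences of length $m$ are assigned to $i$ by $\psi^*$. Two such sets share at least $m$ positions, so $i$ is unique. If there is no such $i$, the test declares 1. This test is invariant.

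Fix $P=P_i$ and $Q$ with $\rho_\tau(P,Q)\le\eta$. By invariance we may assume that the identity attains the minimum in (6). Write $P^+=(P-\tau)_+$ and $P^-=\min(P,\tau)$, and likewise for $Q$. Couple $X\sim P$ and $X'\sim Q$ using three kinds of outcome.

- *Equal:* $X=X'=a$, with probability $\min\{P^+(a),Q^+(a)\}$.
- *Small:* with probability $\min\{P^-(B),Q^-(B)\}$, draw $X$ and $X'$ from the normalized restrictions of $P^-$ and $Q^-$ to $B$.
- *Bad:* the remaining mass, coupled arbitrarily.

A bad outcome has probability

$$\tfrac12\|P^+-Q^+\|_1+\tfrac12\sum_B|P^-(B)-Q^-(B)|\le\eta.$$

Take $n$ independent copies $(\mathbf X,\mathbf X')$ and discard the bad positions. If $k<n$, also discard all small positions. A position is small with probability $\pi\le k\tau$.

If $k\ge n$, first reveal the kind of every position and the values at the positions that are not small. Then reveal the small positions one at a time. Discard a small position if its value in $\mathbf X$, or its value in $\mathbf X'$, has already been revealed in the same sequence. Since $P^-,Q^-\le\tau$, this has conditional probability at most $2n\tau/\pi$.

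In both cases, any given $r+1$ positions are all discarded with probability at most $(\eta+2\tau\min(n,k))^{r+1}$.

On the retained positions, $X_j\mapsto X_j'$ is a well-defined injective map that preserves bins, so it extends to an element of $G$. Consequently $\psi(\mathbf X')=i$ whenever at most $r$ positions are discarded and $\psi^*$ assigns all $\binom n{2r}$ subsequences of $\mathbf X$ of length $m$ to $i$. A union bound and an average over $i$ finish the proof. ∎

### D. Proof of Theorem 2

We first show that the probability of a fingerprint satisfies

$$e^{-nI_n(\phi\|P)-2\sqrt{nJ}}\le P^n(\phi)\le e\sqrt n\,e^{-nI_n(\phi\|P)}.\tag{14}$$

Let $\chi(m)=m^me^{-m}/m!$. This function is decreasing, with $\chi(0)=1$ and $\chi(m)\ge1/(e\sqrt m)$ for $m\ge1$. Let $\mathbb P$ be the law of independent $\mathrm{Poi}(nP(a))$ counts, so that $\mathbb P(\phi)=\chi(n)P^n(\phi)$.

The marginals $\nu_a$ of $\mathbb P(\cdot\mid\phi)$ are feasible in the definition of $I_n$. Since $\mathbb P$ is a product measure,

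$$-\ln\mathbb P(\phi)=D\big(\mathbb P(\cdot\mid\phi)\,\|\,\mathbb P\big)\ge\sum_aD\big(\nu_a\|\mathrm{Poi}(nP(a))\big).$$

This gives the upper bound in (14).

For the lower bound we use the following inequality. For a nonnegative $m\times m$ matrix $A$ and a doubly stochastic matrix $S$,

$$\operatorname{per}A\ge\frac{m!}{m^m}\prod_{a,j}\Big(\frac{A_{aj}}{S_{aj}}\Big)^{S_{aj}}.$$

If $A$ is doubly stochastic, the product is at most 1, and the inequality follows from the van der Waerden bound $\operatorname{per}A\ge m!/m^m$ [20]. Both sides change by the same factor under row and column scaling, and every positive matrix can be scaled to a doubly stochastic one [21]. The general case follows by continuity.

Fix a bin $B$ and an optimal $\nu$. Let $A$ have $\phi_{B,c}$ copies of the column $(\Pr[\mathrm{Poi}(nP(a))=c])_{a\in B}$, and let the corresponding entries of $S$ be $\nu_a(c)/\phi_{B,c}$. Under $\mathbb P$, the bin has the prescribed fingerprint with probability

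$$\frac{\operatorname{per}A}{\prod_c\phi_{B,c}!}\ge\exp\Big(-\sum_{a\in B}D\big(\nu_a\|\mathrm{Poi}(nP(a))\big)\Big)\frac{\prod_{c\ge0}\chi(\phi_{B,c})}{\chi(|B|)}.$$

Since $\chi(\phi_{B,0})\ge\chi(|B|)$, it remains to bound $\sum_B\sum_{c\ge1}-\ln\chi(\phi_{B,c})$. For $u>0$ and $c\ge1$, the bound on $\chi$ and $\ln t\le t-1$ give

$$-\ln\chi(m)\le ucm+\tfrac12\big(1-\ln(uc)\big)\mathbf 1\{uc<1\}.$$

Summing gives at most $un+J/u$, which equals $2\sqrt{nJ}$ for $u=\sqrt{J/n}$. This proves (14).

The number of fingerprints is at most

$$\inf_{u>0}e^{un}\prod_{c\ge1}(1-e^{-uc})^{-J}\le\inf_{u>0}e^{un+\pi^2J/(6u)}\le e^{3\sqrt{nJ}}.$$

Each $W_i$ is constant on the sequences with a given fingerprint, so $\omega=\max_{i\ne j}\sum_\phi\min\{P_i^n(\phi),P_j^n(\phi)\}$. The theorem follows from (3), (14) and $e\sqrt n\le e^{\sqrt n}$. ∎

### E. Proof of Corollary 2

The value (10) is finite, since $\nu_i=\nu_j=\mathrm{Poi}(\gamma)$ is feasible. By (7), (8) and Theorem 2, it suffices to prove $E_n\to E(\beta,\gamma)$. The same limit then holds at length $n-2r$, because $(n-2r)/k\to\gamma$.

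Let $\pi_k$ be the empirical law of $((kP_i(a))_i,y(a))$ over $a\in\mathcal X$. By the Poisson limit of the binomial law and McDiarmid's inequality, $\pi_k$ converges in probability to the law of $(\Theta,Y)$. We may therefore treat a deterministic convergent sequence.

By convexity of $D$, we can take $\nu_a$ to depend only on $((kP_i(a))_i,y(a))$. So $E_n$ is the value of (10) with $\pi_k$ and $n/k$ in place of their limits, under the extra constraint that the masses of $(Y,c)$ are multiples of $1/k$.

Along a subsequence on which $E_n$ is bounded, $c$ is uniformly integrable under the optimal laws, because Poisson laws have all exponential moments. Their limit points are thus feasible in (10). Lower semicontinuity of $D$ gives $\liminf E_n\ge E(\beta,\gamma)$.

For the reverse inequality, take a feasible pair of finite cost in (10). Modify both laws as follows.

1. Replace $c$ by 0 when $c>L$ or $\max_lY_l>L$.
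2. Mix in the point mass at 0 with weight $1/L$.
3. On $\{\max_lY_l\le L\}$, mix in $\mathrm{Poi}(2\gamma)$ conditioned on $[0,L]$, with the weight that restores $\mathbb Ec=\gamma$.

The last weight is positive and tends to zero as $L\to\infty$. The pair remains feasible, and by data processing and convexity its cost increases by a vanishing amount.

Now fix $L$. The common law of $(Y,c)$ is positive on the finite set $\{\max_lY_l\le L,\ c\le L\}$. Round it to a fingerprint with the actual bin sizes and total length $n$, moving $o(k)$ symbols between $c=0$ and $c=1$ if necessary. Add to each conditional law the function of $(Y,c)$ that restores the marginal constraint under $\pi_k$. This correction is $o(1)$, so the entries stay positive and the cost changes by $o(1)$. Hence $\limsup E_n\le E(\beta,\gamma)$. ∎

### F. Proof of Theorem 3

*Two priors with equal moments.* Put $L=\ln N$, $q=\lceil10L\rceil$, $z=w/L$ and $A=e^{100\sqrt w}$. The constant $w=w(\kappa)$ is chosen so that $Ae^{-\kappa w/4}\le1/2$. Let $\mathsf T_j$ denote the Chebyshev polynomials. By their extremal property [19], for large $N$ every polynomial $f$ of degree at most $3q$ satisfies

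$$|f(0)|\le\mathsf T_{3q}\Big(\frac{L+z}{L-z}\Big)\max_{[z,L]}|f|\le\Big(\frac{1+\sqrt w/L}{1-\sqrt w/L}\Big)^{3q}\max_{[z,L]}|f|\le A\max_{[z,L]}|f|.$$

By the Hahn–Banach theorem, there is a signed measure $\xi$ on $[z,L]$ of norm at most $A$ with $\int f\,d\xi=f(0)$ for all such $f$.

The polynomial

$$F(\lambda)=\frac{L}{2q^2\lambda}\big(1-\mathsf T_q(1-2\lambda/L)\big)$$

has degree $q-1$ and $F(0)=1$. It satisfies $0\le F\le\min\{1,1/(L\lambda)\}$ on $[0,L]$.

The measure $\delta_0-F^2\xi$ therefore annihilates polynomials of degree at most $q$. Its positive and negative parts have equal mass, which lies in $[1,A]$. Normalize them to probability measures $\pi_+$ and $\pi_-$. Their first $q$ moments agree, and

$$\int\lambda^2d\pi_\pm\le\frac A{L^2},\qquad\int e^{-s\lambda}\,d(\pi_+-\pi_-)\ge\frac1{2A}\quad\text{for }s\ge\frac{\kappa L}4.\tag{15}$$

In particular, their common mean $\bar\lambda$ is at most $\sqrt A/L$. Expanding $e^{-\lambda}$ in a power series shows that the two Poisson mixtures differ in $\ell_1$ by at most $\sum_{j>q}(2L)^j/j!=O(N^{-6})$.

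*The sources.* Let $k_0=\lfloor\min(\kappa/2,A^{-1/2})NL\rfloor$. Give $k_0$ symbols independent weights $\lambda_a^\pm\sim\pi_\pm$, and give one more symbol the weight $3N-k_0\bar\lambda\ge2N$. Normalizing gives independent random distributions $Q_+$ and $Q_-$.

In the first scenario, $(P_1,P_2)=(Q_+,Q_-)$. In the second, $(P_1,P_2)=(Q_-',Q_+')$, where $(Q_+',Q_-')$ has the law of $(Q_+,Q_-)$. Any further sources are point masses on distinct unused symbols. These symbols form singleton bins, so an invariant test recognizes them without error.

*The benchmark is small.* Put $n_0=\lfloor\kappa NL\rfloor$ and $s=n_0/(3N)\ge\kappa L/4$. The total weight is $3N(1+o(1))$ in probability. By the law of large numbers, the expected number of distinct symbols in $n_0$ draws from $Q_\pm$ is

$$k_0\Big(1-\int e^{-s\lambda}d\pi_\pm+o(1)\Big)$$

in probability. By (15), with probability $1-o(1)$ the two values differ by at least $k_0/(3A)$. Call such a pair *separated*.

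For $m\ge n_0$, cut the test sequence into $\lfloor m/n_0\rfloor$ blocks of length $n_0$ and add the numbers of distinct symbols in the blocks. This statistic is invariant, and one test symbol changes it by at most 1. For a separated pair, its two means differ by at least $mk_0/(6An_0)$, which is at least a constant multiple of $m$. Thresholding at the midpoint gives $e_m^*\le e^{-c_1m}$.

*Every classifier fails in one scenario.* Generate each training sequence by drawing Poisson counts with the weights as means, ordering the symbols at random and keeping the first $N$. If there are fewer than $N$, which has probability $o(1)$, append fresh samples.

For each of the $k_0$ symbols, the laws of its pair of Poisson counts in the two scenarios differ by $O(N^{-6})$. The pair $(0,0)$ has the same probability in both scenarios. Given this pair, $(\lambda_a^+,\lambda_a^-)$ also has the same law in both, namely the one proportional to $e^{-\lambda^+-\lambda^-}d\pi_+\,d\pi_-$.

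Couple the scenarios identically on this event, and couple the counts maximally on its complement. Use the same counts for the extra symbol and the same random orderings. The training sequences then coincide with probability $1-o(1)$. Moreover, by (15),

$$\mathbb E|\lambda_a^+-\lambda_a'^+|\le2\,\mathbb E[\lambda_a^+(\lambda_a^++\lambda_a^-)]\le4A/L^2.$$

The total weights are at least $2N$, so $\mathbb E\,V(Q_+,Q_+')\le2Ak_0/(NL^2)\le2\sqrt A/L$.

Thus, with probability at least $0.8$, the training sequences coincide, both pairs are separated, and $V(Q_+,Q_+')\le20\sqrt A/L$. The classifier then uses the same test $\psi$ in both scenarios, and

$$Q_+^n(\psi\ne1)+(Q_+')^n(\psi\ne2)\ge\big(1-V(Q_+,Q_+')\big)^n\ge e^{-c_2n/L},$$

with $c_2=40\sqrt A$. So in one of the scenarios, with probability at least $0.4$, the pair is separated and $e_n\ge e^{-c_2n/L}/(2M)$. Averaging over the sources yields fixed separated sources for which this bound holds with probability at least $0.4$. ∎
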